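# Automatic Learning from Texts with Linearly Many Repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a text has to repeat its words so that automatic learners can learn every automatic family satisfying Angluin's tell-tale condition. Thick texts, in which the word with length-lexicographic position $m$ occurs at least $6^m$ times, are known to suffice. We show that one recursive choice of multiplicities bounded by $m+1$ suffices for all such families, and that no choice bounded by $O(m^\delta)$ with $\delta<1$ does. More precisely, for an alphabet of $q\geq2$ letters and a recursive bound $b$, suitable multiplicities $f(x)\leq b(|x|)$ exist iff $\liminf_n b(n)^{1/n}\geq q$. We also prove that exponential text suffices, which answers a question of Hölzl, Jain, Schlicht, Seidel and Stephan. In contrast, finite multiplicities that depend only on the length of a word never suffice, however fast they grow.

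**Keywords:** Inductive inference, automatic family, automatic learner, tell-tale condition, exponential text, repetitions.

## 1. Introduction

In the model of Gold (1967), a learner reads a listing of the words of an unknown language, called a text, and has to converge to an index of that language. Angluin (1980) characterised the learnable indexed families by means of finite tell-tale sets. A learner that can store its whole input gains nothing from seeing a word twice. For weaker learners, repetitions can be essential.

Jain, Luo and Stephan (2012) introduced such weaker learners on the basis of the automatic structures of Hodgson (1982), Khoussainov and Nerode (1995) and Blumensath and Grädel (2000). In their setting, finite automata recognise both the membership relation of the family and the update function of the learner. An automatic family is recursively learnable iff it satisfies the tell-tale condition, but automatic learners fail on some of these families. They succeed on all of them from fat text, where each word of the language occurs infinitely often. Case, Jain, Seah and Stephan (2013) obtained full learning power by adding storage devices instead. Jia (2013) showed that exact knowledge of the multiplicities can also help: the complements of singletons are automatically learnable when each word occurs exactly once. The interplay of memory and repetition has recently been studied, in other models, by Kleinberg, Mehrotra, Saberi and Velegkas (2026) and by Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026).

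The closest earlier work is that of Hölzl, Jain, Schlicht, Seidel and Stephan (2017). They proved that the tell-tale condition is equivalent to automatic learnability from thick text. All multiplicities in a thick text are finite, but the word with position $m$ has multiplicity at least $6^m$. For exponential text, with multiplicities $2^m$, they obtained learnability under the stronger assumption of finite learnability from informant. They asked whether the tell-tale condition is enough for exponential, one-one or balanced text.

Call a choice $f$ of finite multiplicities *universal* if every automatic family satisfying the tell-tale condition is automatically learnable from texts with these multiplicities. Our main result, Theorem 5.4, locates the growth rate at which universal functions begin to exist. For $q\geq2$ letters and a recursive bound $b$, there is a universal $f$ with $f(x)\leq b(|x|)$ iff $\liminf_n b(n)^{1/n}\geq q$, and then $f$ can be chosen recursive. Thus the multiplicities of thick text can be replaced by multiplicities of at most $m+1$, and the exponent $1$ is optimal. The same threshold holds for partial learning of all automatic families.

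Section 3 shows that it is enough to approximate the target language pointwise, and deduces that exponential text is universal. Section 4 obtains such approximations from linearly many repetitions. Section 5 proves the lower bound. That bound depends only on how much the multiplicities of words of equal length differ, so it also applies to functions of arbitrarily fast growth. Earlier techniques are credited where they are used.

## 2. Definitions and notations

Fix the alphabet $\Sigma=\{0,\ldots,q-1\}$. We assume $q\geq2$, although Section 3 also holds for $q=1$. The letters of a word $x$ are $x(0),\ldots,x(|x|-1)$. Its position in the length-lexicographic order, counted from $0$, is $\mathrm{ll}(x)$. For a language $L$, let $L|p=\{x\in L:|x|\leq p\}$.

The *convolution* of several words is obtained by padding them to equal length with a symbol $\Diamond$ and writing them on parallel tracks. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. Relations and functions that are first-order definable from automatic ones are automatic (Khoussainov and Nerode, 1995). By the pumping lemma, a value of an automatic function is at most a constant longer than its longest argument.

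**Definition 2.1.** A family $\mathcal L=\{L_e:e\in I\}$ of subsets of $\Sigma^*$ is *automatic* if $I$ is regular and $\{(e,x):e\in I,\ x\in L_e\}$ is automatic. A finite set $D\subseteq L_e$ is a *tell-tale* for $L_e$ if no $d\in I$ satisfies $D\subseteq L_d\subsetneq L_e$. The family satisfies the *tell-tale condition* if each member has a tell-tale.

**Definition 2.2.** A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ whose set of words is $L$. An *automatic learner* consists of an initial memory word and a total automatic function which, in each cycle, maps the old memory and the current datum to a new memory and a conjecture.

It *learns* $L$ from a text if its conjectures converge to an index of $L$. It *partially learns* $L$ if exactly one conjecture occurs infinitely often and this conjecture is an index of $L$. It (partially) learns $\mathcal L$ from a class of texts if it does so on every text in the class that is a text for a member of $\mathcal L$.

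**Definition 2.3.** For $f:\Sigma^*\to\{1,2,\ldots\}$, an *$f$-text* for $L$ is a text for $L$ in which each $x\in L$ occurs exactly $f(x)$ times. The choices $f(x)=1$ and $f(x)=2^{\mathrm{ll}(x)}$ give *one-one* and *exponential* text. We call $f$ *universal* if every automatic family over $\Sigma$ satisfying the tell-tale condition is automatically learnable from $f$-text.

If $f$ is recursive, every text can be effectively converted into an $f$-text. The tell-tale condition is then necessary for learning from $f$-text, by Angluin (1980).

The memory of our learners is a convolution of finitely many registers. Lengths are stored in unary, and finite sets of lengths as binary words. Counters are stored in a fixed base with the least significant digit first, so that addition is automatic.

A learner can also run a Turing machine *in the background*, one step per cycle. Whenever the machine halts, the learner adopts its output as conjecture, copies some registers to its input tracks and calls it again. The machine keeps its work tape, so the $i$-th call may compute any total recursive function of the first $i$ inputs. This delaying technique goes back to Pitt (1989) and is used by Hölzl et al. (2017, Theorem 4.2).

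## 3. Exponential text

**Definition 3.1.** An automatic learner *approximates* $\mathcal L$ from a class of texts if, on every text in the class for a language $L\in\mathcal L$, its conjectures $w_0,w_1,\ldots\in I$ satisfy the following: for each $p$, we have $L_{w_t}|p=L|p$ for almost all $t$.

An approximating learner may be wrong in every cycle. To obtain convergence, we use a finite injury argument with *markers*. Initially every natural number is a marker. An *event at $j$ with bound $m$* finds the least marker $p\geq j$ and deletes all markers strictly between $p$ and $m$. A marker is *permanent* if it is never deleted. A learner can store the finite set of deleted markers and carry out events automatically.

**Lemma 3.2.** *If there are only finitely many events at each $j$, then there are infinitely many permanent markers.*

**Proof.** The marker $0$ is permanent. Given a permanent marker $p$, wait until all events at numbers $j\leq p$ are over, and let $p'$ be the next marker after $p$ at that time. Later events delete only markers above $p'$. Hence $p'$ is permanent. $\square$

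**Theorem 3.3.** *Suppose that an automatic learner approximates the automatic family $\mathcal L$ from a class of texts. Then $\mathcal L$ is automatically partially learnable from this class. If $\mathcal L$ satisfies the tell-tale condition, it is automatically learnable from this class.*

**Proof.** Let $J\subseteq I$ be the regular set of length-lexicographically least indices of the languages in $\mathcal L$.

For partial learning, pass the current approximation $w$ to a background machine. In its $i$-th call, the machine considers the first $i$ indices $e\in J$. For each, it computes the largest $\ell\leq i$ such that $L_e$ and $L_w$ agree on all words shorter than $\ell$. If this exceeds all earlier values for $e$, it appends $e$ to a queue. It then outputs and removes the head of the queue, or repeats its last output if the queue is empty. The values are unbounded for the correct index and bounded for each other index. So only the correct index is output infinitely often.

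Now assume the tell-tale condition. There is a constant $c$ with two properties:

- Distinct $d,e\in J$ name languages that differ on a word of length at most $\max(|d|,|e|)+c$.
- For $e\in J$, the set $L_e|(|e|+c)$ is a tell-tale for $L_e$.

Indeed, the least distinguishing word and the least $p$ for which $L_e|p$ is a tell-tale are given by first-order definable functions. Let $\mathrm{cand}(w,p)$ be the unique $e\in J$ with $|e|+c\leq p$ and $L_e|p=L_w|p$, if there is one. This partial function is automatic. The single word $w$ therefore lets the learner test a datum against the candidates for all $p$ at once.

**Algorithm.** The learner runs the approximating learner and stores its conjecture $w$, initially an arbitrary index. It also stores the greatest length $m$ seen so far, the markers, and a finite set of *flagged* numbers, initially empty. Write $p^+$ for the next marker after $p$. On a datum $x$ it acts as follows.

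1. Update $m$ and $w$. If $L_w$ has changed, let $j$ be the least length of a word on which it has changed. Carry out an event at $j$ with bound $m$, and remove the flags from all $p\geq j$.
2. If $x\neq\#$, flag every $p<|x|$ for which $\mathrm{cand}(w,p)$ is defined and $x\notin L_{\mathrm{cand}(w,p)}$.
3. Call a marker $p$ *eligible* if it is not flagged, $d=\mathrm{cand}(w,p)$ is defined and $L_d|p^+=L_w|p^+$. Conjecture $\mathrm{cand}(w,p)$ for the least eligible $p$.

In each cycle all sufficiently large $p$ are eligible, and all three steps are first-order definable.

**Verification.** Let the text be for $L=L_e$ with $e\in J$. Since the approximation converges at each length, Lemma 3.2 gives infinitely many permanent markers. For a permanent $p$, the values $p^+$, $L_w|p^+$ and $\mathrm{cand}(w,p)$ and the flag of $p$ all stabilise. Hence so does the eligibility of $p$. Let $t_p$ be the cycle of the last event at a number $j\leq p$, or the first cycle if there is none. From Step 1 of that cycle onwards, $L_w|p=L|p$.

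If $p\geq|e|+c$ is permanent, then from cycle $t_p$ on its candidate is $e$ and it is not flagged. So it is eventually eligible.

Conversely, let $p$ be permanent and eventually eligible, with final candidate $d$ and final successor $p^+$. Then $L_d|p^+=L|p^+$. Every word read before cycle $t_p$ has length at most $p^+$, because of the deletions made in that cycle. Thus a word $x\in L$ with $|x|>p^+$ is read in cycle $t_p$ or later. It belongs to $L_d$, as otherwise $p$ would stay flagged forever. Hence $L_d|p\subseteq L\subseteq L_d$. Since $L_d|p$ is a tell-tale for $L_d$, we get $d=e$.

The marker selected in Step 3 converges to the least permanent marker that is eventually eligible. So the conjectures converge to $e$. $\square$

**Theorem 3.4.** *An automatic family is automatically learnable from exponential text iff it satisfies the tell-tale condition.*

**Proof.** It remains to approximate the family. We use the counter of Hölzl et al. (2017, Theorem 4.1), which adds $2^{|x|}$ for each occurrence of a word $x$. In total, $x\in L$ contributes $2^{\mathrm{ll}(x)+|x|}$. These exponents are distinct, and only finitely many data affect any given bit. So bit number $\mathrm{ll}(x)+|x|$ converges to $1$ if $x\in L$ and to $0$ otherwise.

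A background machine receives the counter. In its $i$-th call, it gives each of the first $i$ indices $w$ a score: the largest $\ell\leq i$ such that these bits describe $L_w$ correctly on all words shorter than $\ell$. It outputs an index of greatest score. The score of a correct index tends to infinity, and hence so does the score of the output. This yields an approximation, and Theorem 3.3 applies. $\square$

## 4. Texts with linearly many repetitions

Hölzl et al. (2017, Theorem 3.5) recover one missing word from the binary sum of the data. We show that, for suitable multiplicities, sums in finitely many bases distinguish the members of any automatic family. Associate with a word $x$ the polynomial

$$\varphi_x(t)=\sum_{i<|x|}t^{\,qi+x(i)}.$$

Its coefficients are $0$ or $1$, and distinct words have distinct polynomials. For a fixed integer $B\geq2$, the digits of $\varphi_x(B)$ in base $B^q$ are $B^{x(0)},B^{x(1)},\ldots$. An automatic learner can therefore add $\varphi_x(B)$ to a counter.

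For $h\geq1$, let $\mathcal B_h=\{(17h^2)^j:1\leq j\leq h^2\}$.

**Lemma 4.1.** *If the coefficients of a nonzero $P\in\mathbb Z[t]$ take at most $h$ values, then $|P(B)|\geq B^{\deg P}/2$ for some $B\in\mathcal B_h$.*

**Proof.** For each nonzero coefficient value $c$, let $d_c$ be the greatest exponent at which it occurs, and put $T_c=|c|B^{d_c}$. The terms with coefficient $c$ have a sum of absolute value between $T_c$ and $2T_c$.

For $c\neq c'$ we have $d_c\neq d_{c'}$, so $T_c/T_{c'}\in[1/(4h),4h]$ for at most one $B\in\mathcal B_h$. There are fewer than $h^2$ such pairs. Hence, for some $B$, the largest value $T$ among the $T_c$ exceeds every other one by a factor of $4h$. Then $|P(B)|\geq T-2h\cdot T/(4h)\geq B^{\deg P}/2$. $\square$

For an automatic family $\mathcal L$, let $\mathcal D_n$ be the set of differences $\mathbf 1_{L_d|n}-\mathbf 1_{L_e|n}$ with $d,e\in I$. The set $L_e|n$ is determined by the first $n$ symbols of the padded index $e$, together with the set of states from which the membership automaton accepts the rest of $e$ paired with padding symbols. Therefore $|\mathcal D_n|\leq K^{n+1}$ for an integer $K\geq2$ computable from the automata.

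Say that $f$ *fails for $(\mathcal L,h)$ at length $n$* if some $g\in\mathcal D_n$ is nonzero on a word of length $n$ and satisfies

$$\sum_x g(x)f(x)\varphi_x(B)=0\qquad\text{for all }B\in\mathcal B_h.\tag{1}$$

**Lemma 4.2.** *Let $b(n)$ be integers with $1\leq b(n)\leq q^n$ and $b(n)=q^{n-o(n)}$. Choose the values $f(x)\in\{1,\ldots,b(|x|)\}$ independently and uniformly. From automata for $\mathcal L$ one can compute an $h$ such that $f$ fails for $(\mathcal L,h)$ at length $n$ with probability at most $2^{-\Omega(n)}$.*

**Proof.** Put $\eta=1-q^{-2}$. Choose a rational $\gamma\in(0,1/8]$ and a positive integer $\rho$ with

$$K^\gamma\eta^{1/2}<1,\qquad q^{\gamma\rho}>K,$$

and let $h=2^{2^\rho}$. Let $n$ be large, and call a word *long* if its length exceeds $\gamma n$. For $g\in\mathcal D_n$, let $X$ be the set of long words on which $g$ is nonzero. We call words independent if their polynomials are linearly independent over $\mathbb Q$. We use the standard fact that a space of dimension $k$ contains at most $2^k$ vectors with entries $0$ and $1$; compare Odlyzko (1988).

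Suppose that $X_0\subseteq X$ is independent and $|X_0|\leq2^\rho$. An integer combination of its polynomials has at most $h$ coefficient values. By Lemma 4.1, the vectors $(\varphi_x(B))_{B\in\mathcal B_h}$ with $x\in X_0$ are linearly independent. Once $f$ is fixed outside $X_0$, at most one choice of its values on $X_0$ satisfies (1). Thus

$$\Pr[g\text{ satisfies (1)}]\leq q^{-W+o(n)},\qquad W=\sum_{x\in X_0}|x|,\tag{2}$$

where the error term is uniform in $g$ and $X_0$.

If $|X|\geq2^\rho$, then $X$ contains $\rho$ independent words. All such $g$ together contribute probability at most $K^{n+1}q^{-\gamma\rho n+o(n)}$, which is exponentially small.

Now consider those $g$ with $|X|<2^\rho$ that are nonzero on a word $x^*$ of length $n$ and satisfy (1) for at least one possible $f$. Choose a basis $X_0$ of $X$ greedily, longest words first. Let $X_1=\{x\in X:|x|>n/2\}$, so that $X_0\cap X_1$ is a basis of $X_1$. We claim that, for a fixed list of lengths with sum $W$, only $O(q^W\eta^{n/2})$ bases $X_0$ can arise.

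*Case 1: $X_1$ is dependent.* Some $x\in X_1\setminus X_0$ satisfies $\varphi_x=\sum_{y\in X_0\cap X_1}c_y\varphi_y$, and at least two of the $c_y$ are nonzero. For each $i<n/2$, comparing coefficients of $t^{qi}$ gives

$$\sum_{y:\,y(i)=0}c_y\in\{0,1\}.$$

Vary the letters of two words with nonzero coefficients while fixing the other letters. The left side then takes at least three values, so at least one of the $q^2$ choices is excluded. Thus the tuple $(y(i))_{y\in X_0\cap X_1}$ lies in a set of density at most $\eta$, and this set is the same for all $i<n/2$. There are $O(1)$ such sets, which proves the claim in this case.

*Case 2: $X_1$ is independent, so $X_1\subseteq X_0$.* Take an $f$ satisfying (1), and put $P=\sum_{x\in X}g(x)f(x)\varphi_x$. Estimating the contribution of the words that are not long gives, for all $B\in\mathcal B_h$,

$$|P(B)|\leq q^{\gamma n+1}\cdot q^{\gamma n}\cdot B^{q\gamma n}\leq B^{q(3\gamma n+1)}.$$

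By Lemma 4.1, either $P=0$ or $\deg P\leq q(3\gamma n+1)+1<qn/2$. Consequently,

$$\sum_{x\in X_1:\,x(i)=c}g(x)f(x)=0\qquad(c\in\Sigma,\ n/2\leq i<n).$$

As $g(x^*)f(x^*)\neq0$, the letter $x^*(i)$ is the unique $c$ for which the sum over the other words is nonzero. So $x^*(i)$ is a function of the letters or padding symbols of the other words at position $i$. This function does not depend on $i$, and there are $O(1)$ such functions. There are therefore $O(q^{W-n/2})$ possible bases. The claim follows because $1/q\leq\eta$.

Given $X_0$, there are at most $3^{2^{|X_0|}}=O(1)$ possibilities for $g$ on long words. The rest of $g$ belongs to $\mathcal D_{\lfloor\gamma n\rfloor}$. There are polynomially many lists of lengths. By (2) and the claim, the $g$ under consideration contribute probability at most $q^{o(n)}(K^\gamma\eta^{1/2})^n$, which is exponentially small. $\square$

**Lemma 4.3.** *If $b$ in Lemma 4.2 is recursive, there is a recursive $f$ with $1\leq f(x)\leq b(|x|)$ and the following property. For each automatic family $\mathcal L$ there is an $h$ such that $f$ fails for $(\mathcal L,h)$ at only finitely many lengths.*

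**Proof.** We use the method of conditional expectations. Enumerate the automatic families effectively as $\mathcal L_1,\mathcal L_2,\ldots$, with the corresponding numbers $h_j$. Failure for $(\mathcal L_j,h_j)$ at length $n$ depends on finitely many values of $f$, and its probability is a computable rational number. Call this failure *forbidden* if $n\geq\max(j,2)$ and its probability is at most $n^{-3}$. For each $j$, failure is forbidden at almost all lengths.

For an assignment $\alpha$ of values to an initial segment of $\Sigma^*$, let $\Psi(\alpha)$ be the expected number of forbidden failures, given that $f$ extends $\alpha$. Initially $\Psi\leq\sum_{n\geq2}n^{-2}<1$. The real $\Psi(\alpha)$ is computable uniformly in $\alpha$, since lengths above $k$ contribute at most $1/(k\Pr[\alpha])$. Moreover, it is the average of $\Psi$ over the extensions of $\alpha$ by one value.

We can therefore extend $\alpha$ effectively forever while maintaining $\Psi(\alpha)<1$. A forbidden failure of the resulting $f$ would force $\Psi(\alpha)\geq1$ at some finite stage. $\square$

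**Theorem 4.4.** *Let $b:\mathbb N\to\{1,2,\ldots\}$ be recursive with $\liminf_n b(n)^{1/n}\geq q$. There is a recursive $f$ with $1\leq f(x)\leq b(|x|)$ such that every automatic family $\mathcal L$ over $\Sigma$ has the following properties.*

1. *$\mathcal L$ is automatically partially learnable from $f$-text.*
2. *$\mathcal L$ is automatically learnable from $f$-text iff it satisfies the tell-tale condition.*

*In particular, there is such an $f$ with $f(x)\leq\mathrm{ll}(x)+1$.*

**Proof.** Replace $b(n)$ by $\min(b(n),q^n)$ and take $f$ from Lemma 4.3. Given $\mathcal L$, fix $h$ and $n_0$ such that $f$ does not fail for $(\mathcal L,h)$ at any length $n\geq n_0$. Let $v(x)$ be the vector consisting of the numbers $\varphi_x(B)$ for $B\in\mathcal B_h$ and, for each word $y$ shorter than $n_0$, the indicator of $x=y$. Put

$$v_p(L)=\sum_{x\in L|p}f(x)v(x).$$

Then

$$v_p(L_d)=v_p(L_e)\quad\Longrightarrow\quad L_d|p=L_e|p.\tag{3}$$

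To see this, consider the greatest length of a word on which $L_d|p$ and $L_e|p$ differ. If it is below $n_0$, an indicator component distinguishes the two sums. Otherwise, one of the components $\varphi_x(B)$ does.

By Theorem 3.3, it suffices to approximate $\mathcal L$. The learner has only finitely many registers, but the markers will let it recover $v_p(L)$ for infinitely many $p$. The use of a low and a high sum is suggested by the two counters in Hölzl et al. (2017, Theorem 3.7).

**Algorithm.** A *batch* consists of the words read during one call of a background machine. Markers stay fixed during a batch. The learner keeps the least length $j$ and the greatest length $m$ in the current batch, and the least marker $p\geq j$. It also keeps the sum $v_{\rm low}$ of $v(x)$ over the occurrences in the batch with $|x|\leq p$, and the sum $v_{\rm high}$ over the others.

If a new word lowers $p$, then all earlier words of the batch are longer than the new $p$. The learner then adds $v_{\rm low}$ to $v_{\rm high}$ and clears $v_{\rm low}$ before processing that word. Thus all updates are automatic.

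At the end of a nonempty batch, the learner carries out an event at $j$ with bound $m$. It passes $p$, both sums and the markers to the machine, and starts a new batch. After an empty batch, it calls the machine without new data.

For any surviving marker $p'$, the words of length at most $p'$ in the batch contribute $0$ if $p'<p$, contribute $v_{\rm low}$ if $p'=p$, and contribute $v_{\rm low}+v_{\rm high}$ if $p'>p$. So, for every current marker $p'$, the machine can compute the sum of $v(x)$ over all occurrences with $|x|\leq p'$ in completed batches.

In its $i$-th call, the machine scores the first $i$ indices $w$. The score is the largest $\ell\leq i$ such that this sum equals $v_{p'}(L_w)$ for every current marker $p'<\ell$. It outputs an index of greatest score. This is effective since $f$ is recursive.

**Verification.** An $f$-text for $L\in\mathcal L$ contains only finitely many occurrences of words of each length. Hence the score of a correct index tends to infinity, and so does the score of the output $w$. For the same reason, Lemma 3.2 gives infinitely many permanent markers. For each permanent $p$, we eventually have $v_p(L_w)=v_p(L)$, and thus $L_w|p=L|p$ by (3). So the learner approximates $\mathcal L$.

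For the last assertion, let $b(n)$ be one more than the number of words shorter than $n$. $\square$

## 5. Texts with fewer repetitions

Let $\mathcal C_s=\{\Sigma^*\setminus F:F\subseteq\Sigma^*,\ |F|=s\}$, indexed by the convolution of the missing words. This family is automatic. It satisfies the tell-tale condition because no member properly contains another. The *spread* of $f$ at length $n$ is $\max_{|x|=n}f(x)-\min_{|x|=n}f(x)$.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there is an $s$ with the following property. If the spread of $f$ at length $n$ is at most $q^{\delta n}$ for infinitely many $n$, then $\mathcal C_s$ is not automatically learnable, even partially, from $f$-text. For $\delta<1/4$ one can take $s=2$.*

We prove this after two preparations. For $z\in\{1,\ldots,a\}^m$ and $\pi\in S_m$, let $\pi z$ be the word with letter $z(i)$ at position $\pi(i)$. Call two words *adjacent* if they differ by exchanging two unequal letters.

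The next proof combines the spectrum of random transpositions (Diaconis and Shahshahani, 1981) with the quasirandomness estimate of Gowers (2008). Kane, Lovett and Rao (2017) use representations of $S_m$ for a related independent set problem.

**Lemma 5.2.** *Fix $a$ and let $m$ be sufficiently large. If $A\subseteq\{1,\ldots,a\}^m$ and $B\subseteq S_m$ satisfy $|A||B|\geq2^m m!$, then $BA=\{\pi z:\pi\in B,\ z\in A\}$ contains two adjacent words.*

**Proof.** Suppose that $A,B$ are nonempty and $BA$ has no adjacent words. We show that $|A||B|\leq2^{o(m)}m!$. At the cost of a factor $(m+1)^a$, assume that all words in $A$ have the same letter frequencies $\mu_1\geq\cdots\geq\mu_a$. Let $\Omega$ be the set of all words with these frequencies. Adjacency makes $\Omega$ a regular graph, of degree $\Delta$ say. If $\Delta=0$, then $|A|=1$ and we are done.

We use three standard facts; see Diaconis (1988) and Sagan (2001).

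- The irreducible constituents of $\mathbb R^\Omega$ correspond to partitions $\lambda$ of $m$ that dominate $\mu$. In particular, they have at most $a$ parts.
- The sum of all transpositions acts on the constituent $\lambda$ as the scalar $\sum_i\bigl(\binom{\lambda_i}{2}-(i-1)\lambda_i\bigr)$.
- The dimension $d_\lambda$ of this constituent is $m!$ divided by the product of the hook lengths. Hence $d_\lambda\geq m!/\bigl((m+a)^{a^2}\prod_i\lambda_i!\bigr)$.

Each word in $\Omega$ is fixed by $\sum_i\binom{\mu_i}{2}$ transpositions. So the eigenvalue of the adjacency operator $T$ on $\lambda$ is at least

$$\tfrac12\bigl(\|\lambda\|_2^2-\|\mu\|_2^2\bigr)-am\ \geq\ \tfrac12\|\lambda-\mu\|_2^2-am.$$

Here $\langle\mu,\lambda-\mu\rangle\geq0$ follows from dominance by partial summation. A negative eigenvalue thus requires $\|\lambda-\mu\|_1\leq a\sqrt{2m}$. In that case

$$d_\lambda\geq d:=|\Omega|\,(m+a)^{-a^2}m^{-a\sqrt{2m}}=|\Omega|\,2^{-o(m)}.$$

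Let $\psi=|B|^{-1}\sum_{\pi\in B}\mathbf 1_{\pi A}$. By Plancherel's identity, averaging over $B$ has squared operator norm at most $m!/(|B|d_\lambda)$ on the constituent $\lambda$. The projection of $\psi$ to the negative eigenspaces of $T$ therefore has squared norm at most $m!|A|/(|B|d)$. Its projection to the constant functions has squared norm $|A|^2/|\Omega|$. Since $\psi$ is supported on $BA$ and all eigenvalues are at least $-\Delta$,

$$0=\langle\psi,T\psi\rangle\geq\Delta\frac{|A|^2}{|\Omega|}-\Delta\frac{m!\,|A|}{|B|\,d}.$$

Thus $|A||B|\leq m!\,|\Omega|/d=2^{o(m)}m!$. $\square$

Given $\epsilon\in(0,1)$ and $n$, view $\Sigma^n$ as a table. Its *rows* are the prefixes in $U=\Sigma^{\lfloor\epsilon n\rfloor}$ and its *columns* are the suffixes in $V=\Sigma^{n-\lfloor\epsilon n\rfloor}$. Two disjoint nonempty sets $F,F'\subseteq\Sigma^n$ have *equal margins* if, in each row and in each column, the sum of $f$ over $F$ equals the sum of $f$ over $F'$.

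**Proposition 5.3.** *Fix an automatic learner $M$, an integer $s\geq2$ and $\delta,\epsilon>0$ with $\delta+3\epsilon<1$. Let $n$ be sufficiently large, and suppose that the minimum $r$ and the maximum $r^*$ of $f$ on $\Sigma^n$ satisfy $r^*\leq2q^{\delta n}r$. Then there is a set $E\subseteq\Sigma^n$ with $|E|\geq q^n n^{-7s^3}$ and the following property.*

*Whenever $F,F'\subseteq E$ have equal margins and at most $s$ elements each, there are finite sequences $\sigma,\tau$ of words such that:*

1. *$M$ has the same memory after $\sigma$ as after $\tau$;*
2. *each $x\in F$ occurs $f(x)$ times in $\sigma$ and never in $\tau$, and each $x\in F'$ occurs $f(x)$ times in $\tau$ and never in $\sigma$;*
3. *each other word $x$ occurs equally often in $\sigma$ and $\tau$, and at most $f(x)$ times in each.*

**Proof.** Put $N=|V|$ and $\zeta=N/n^4$. As $\delta+3\epsilon<1$, for every constant $c$ we have

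$$n^c|U|^2r^*/r=o(\zeta).\tag{4}$$

A *swap* consists of two distinct rows $u,v$ and two distinct columns $y,z$. Its two *halves* are $\{uy,vz\}$ and $\{uz,vy\}$. We first construct a run of $M$ in which many swaps can be hidden many times. We then express the difference between $F$ and $F'$ by these swaps.

**Step 1: Hiding one swap.** A *round* is a sequence of $n$ words of length $n$, regarded as an element of $U^n\times V^n$. We cover the rounds by rectangles, in the manner of crossing sequences (Hennie, 1965) and communication complexity (Yao, 1979).

Fix a deterministic automaton accepting exactly the convolutions of old memory, datum and new memory of $M$, followed by any amount of padding. Let $M$ process a round from some memory, and pad all its memories to a common length of at least $n$. The *trace* of this computation consists of:

- the first $n$ symbols of the initial and of the final memory;
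- for each of the $n$ cycles, the states of the automaton after $\lfloor\epsilon n\rfloor$ and after $n$ symbols.

There are at most $C^n$ traces, for an integer $C\geq2$ depending only on $M$. The *rectangle* of a trace is $A\times B$, where $A$ and $B$ are the sets of row sequences and column sequences of computations with that trace, from arbitrary memories. It is *available* at a memory if some computation from that memory has the trace. The rectangles available at a given memory cover all rounds.

All rounds in an available rectangle lead from the given memory to the same final memory. To see this, splice three computations with the same trace. Take the first $\lfloor\epsilon n\rfloor$ positions from one with the desired rows, the remaining positions below $n$ from one with the desired columns, and all later positions from a fixed one starting at the given memory. The states agree at both cuts, so the automaton accepts every spliced cycle. The initial and final memories are those of the fixed computation.

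A rectangle $R$ *realises* a swap on a set $Y$ of $n$ columns if it contains two rounds with the following properties. Each uses every column of $Y$ once, and their sets of words differ by replacing one half of the swap with the other.

Put $a=3C^2$. For a set $U_0$ of $a$ rows, there are $a^n n!$ rounds with rows in $U_0$ that use each column of $Y$ once. Call $R$ *heavy* on $(U_0,Y)$ if it contains a fraction of at least $C^{-n}$ of them. At every memory, some available rectangle is heavy on $(U_0,Y)$. Moreover:

> (∗) If $R$ is heavy on $(U_0,Y)$ and $K\subseteq Y$ has at most $n/2$ elements, then $R$ realises on $Y$ a swap with rows in $U_0$ and columns outside $K$.

Indeed, by averaging we can fix the times at which the columns of $K$ occur, and the rows at these times, so that $R$ still has relative density at least $C^{-n}$. Let $m=n-|K|\geq n/2$. The remaining choices form a product $A'\times B'\subseteq U_0^m\times S_m$ of size at least $a^m m!\,C^{-2m}=3^m m!$. For $(z,\pi)$ in this product, $\pi z$ lists the row used in each remaining column. Lemma 5.2 now gives (∗).

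**Step 2: Avoiding prescribed columns.** For a set $K$ of columns, call a swap $\xi$ *$(R,K)$-robust* if the following holds. For every set $Z$ of at most $\zeta$ columns, disjoint from $K$ and from the columns of $\xi$, the rectangle $R$ realises $\xi$ on some set disjoint from $Z$. Enlarging $K$ preserves robustness.

Call a set $Y$ of $n$ columns *good* if, whenever a rectangle $R$ is heavy on a pair $(U_0,Y)$, some two rows of $U_0$ are the rows of at least $N^2/n^3$ swaps that are $(R,Y)$-robust. This notion does not refer to the current memory.

We claim that at least half of all $n$-element sets of columns are good. The proof passes to a spread subfamily, as in Alweiss, Lovett, Wu and Zhang (2021). There are at most $C_1^n$ pairs $(R,U_0)$, where $C_1=Cq^a$. If the claim fails, a single pair witnesses that all members of a family $\mathcal Y$ are not good, where $\mathcal Y$ has density at least $1/(2C_1^n)$ among the $n$-element sets.

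Let $Y$ be uniform in $\mathcal Y$, and put $D=4C_1^2$ and $p=Dn/N$. Choose an inclusion-maximal $K$ with $\Pr[K\subseteq Y]\geq p^{|K|}$. This probability is at most $2C_1^n(n/N)^{|K|}$. Hence $D^{|K|}\leq2C_1^n\leq D^{n/2}$, and so $|K|\leq n/2$. By maximality, every $X$ disjoint from $K$ satisfies

$$\Pr[X\subseteq Y\mid K\subseteq Y]\leq p^{|X|}.$$

Consider the at most $a^2N^2$ swaps with rows in $U_0$ and columns outside $K$. Let $k$ of them be $(R,K)$-robust. For each other one, $\xi$, fix a set $Z_\xi$ witnessing that it is not robust. By (∗), every $Y\in\mathcal Y$ containing $K$ contains either the two columns of one of the $k$ robust swaps, or the two columns of another $\xi$ and a member of $Z_\xi$. Therefore

$$1\leq kp^2+a^2N^2\zeta p^3=kp^2+a^2D^3/n.$$

For large $n$ this gives $k\geq N^2/(2D^2n^2)\geq a^2N^2/n^3$. Some pair of rows thus has $N^2/n^3$ swaps that are $(R,Y)$-robust for every $Y\supseteq K$. This contradicts the choice of $\mathcal Y$ and proves the claim.

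**Step 3: A run that hides many swaps.** Put $\Phi=2sn^4r^*$. Choose $\lceil\Phi|U|^2/r\rceil$ pairwise disjoint good sets and call their columns *reserved*. By (4), there are $o(\zeta)$ reserved columns. The sets can be chosen greedily, since any set of at most $\zeta$ columns meets a fraction of at most $n^{-3}$ of all $n$-element sets.

We define a run of $M$ from its initial memory, consisting of $\Phi$ phases of at most $|U|^2$ rounds each. The first good set is used for the first $r$ rounds of the run, the second for the next $r$ rounds, and so on. At the start of each phase, no pair of rows is marked. While there is a set $U_0$ of $a$ rows containing no marked pair, do the following.

1. For the current good set $Y$, choose an available rectangle $R$ that is heavy on $(U_0,Y)$.
2. Give $M$ a round from $R$ that uses each column of $Y$ once.
3. Mark a pair of rows in $U_0$ having at least $N^2/n^3$ swaps that are $(R,Y)$-robust. The round is said to *offer* these swaps.

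By Turán's theorem, each phase ends with at least $|U|^2/(4a)$ marked pairs. For large $n$, it therefore offers at least $3|U|^2N^2/n^4$ different swaps. There are at most $|U|^2N^2$ swaps altogether. By averaging, at least $2|U|^2N^2/n^4$ swaps are offered in at least $\Phi/n^4=2sr^*$ phases. Discard those with a reserved column, and call the remaining set $G$. Then

$$|G|\geq|U|^2N^2/n^4.$$

This set has the following property.

> (∗∗) Let $Z_0$ be a set of at most $2s$ unreserved columns. Take a list of at most $2sr^*$ swaps from $G$ with columns in $Z_0$, repetitions allowed, and designate a first half of each entry. Then there are sequences $\sigma,\tau$ leading to the same memory such that $\sigma$ consists of the first halves and a multiset $H$, and $\tau$ consists of the second halves and the same $H$. No word of $H$ has its column in $Z_0$, and no word occurs in $H$ more than $r$ times.

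To prove this, assign the entries greedily to distinct rounds offering them. Treat the entries one after another. Suppose that $\xi$ is assigned to a round with rectangle $R$ and good set $Y$. Let $Z$ consist of:

- the reserved columns outside $Y$;
- the columns of $Z_0$ other than those of $\xi$;
- the unreserved columns outside $Z_0$ already used for $r$ earlier entries.

The third group has at most $2sr^*n/r$ members, so $|Z|\leq\zeta$ by (4). By robustness, two rounds of $R$ realise $\xi$ while avoiding $Z$. Substitute them for the assigned round in $\sigma$ and $\tau$, in the designated order. Rounds with no entry remain unchanged in both sequences.

By Step 1, both sequences have the same memory as the original run after every round. A reserved column is used only in the at most $r$ rounds belonging to its good set. Every other column outside $Z_0$ is used at most $r$ times by construction. Columns of $Z_0$ are used only by the halves of the listed swaps. This proves (∗∗).

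**Step 4: The set $E$.** For each swap in $G$, choose among its four words a word $uy$ with least value of $f$. Record the quadruple $(w,z,u,y)$, where $w$ is the other row and $z$ the other column. The values of $f$ on $\Sigma^n$ lie in $O(n)$ intervals $[\rho,2\rho)$ with $\rho=2^jr$. So, for one such $\rho$, the set $G^*$ of recorded quadruples with $\rho\leq f(uy)<2\rho$ has density at least $n^{-6}$ in $(U\times V)^2$. All four words of the corresponding swaps have $f$-value at least $\rho$.

Choose rows $w_{j,i}$ and columns $z_j$, for $1\leq i,j\leq s$, independently and uniformly. Let

$$E=\{uy:(w_{j,i},z_{j'},u,y)\in G^*\text{ for all }i,j,j'\}.$$

Apply Jensen's inequality to the $s$ columns, then to the $s^2$ rows, and then to $uy$. It shows that the expected density of $E$ is at least $n^{-6s^3}$. The probability that two chosen rows or two chosen columns coincide is exponentially small. So we can fix distinct rows and columns for which $E$ has density at least $n^{-7s^3}$. No word of $E$ lies in a chosen row or column, because a swap has distinct rows and distinct columns.

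**Step 5: Exchanging $F$ and $F'$.** Let $F,F'\subseteq E$ be as in the statement. Form a directed bipartite multigraph with $f(uy)$ arcs $u\to y$ for each $uy\in F$, and $f(uy)$ arcs $y\to u$ for each $uy\in F'$. Since the margins are equal, its arcs decompose into simple directed cycles

$$u_1\to y_1\to u_2\to\cdots\to u_\ell\to y_\ell\to u_{\ell+1}=u_1,\qquad2\leq\ell\leq s.$$

The set $F$ contributes fewer than $2s\rho$ arcs, so there are fewer than $s\rho$ cycles. Divide them into $s$ groups of at most $\rho$ cycles. For a cycle in group $j$, write $z=z_j$ and $w_i=w_{j,i}$. For each $i\leq\ell$, list the following two swaps, which belong to $G$ by the definition of $E$.

| First half | Second half |
|---|---|
| $\{u_iy_i,\ w_iz\}$ | $\{u_iz,\ w_iy_i\}$ |
| $\{u_{i+1}z,\ w_iy_i\}$ | $\{u_{i+1}y_i,\ w_iz\}$ |

Over the whole cycle, the first halves contain the words $u_iy_i\in F$ and the second halves contain the words $u_{i+1}y_i\in F'$. In addition, each auxiliary word $w_iz$, $w_iy_i$ and $u_iz$ occurs exactly once on each side.

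Auxiliary words lie outside $E$ and have $f$-value at least $\rho$. Different groups use different auxiliary words, so each occurs at most $\rho$ times on each side. The complete list has one entry per arc, hence at most $2sr^*$ entries. Its columns are among those of $F$ and $z_1,\ldots,z_s$. Applying (∗∗) gives the required sequences. $\square$

**Proof of Theorem 5.1.** Let $M$ be an automatic learner. Take a sufficiently large $n$ at which the spread is at most $q^{\delta n}$. Then $r^*\leq2q^{\delta n}r$, and the values of $f$ on $\Sigma^n$ lie in an interval of at most $Q=q^{\delta n}+1$ integers. We find sets $F,F'$ of the same size with equal margins inside the set $E$ of Proposition 5.3.

Put $\epsilon=(1-\delta)/4$. Choose positive integers $t,k$ with $t\epsilon>\delta$ and $k(1-\epsilon-\delta)>2t\delta$, and let $s=2tk$. These numbers depend only on $\delta$.

At least $|V|n^{-O(1)}$ columns $y$ contain at least $|U|n^{-O(1)}$ words of $E$. For such a column, there are $m\geq|U|^tn^{-O(1)}$ sets $S$ of $t$ rows with $Sy\subseteq E$. The sums $\sum_{u\in S}f(uy)$ take at most $tQ$ values. As $t\epsilon>\delta$, at least $m^2/(tQ)-m\geq m^2/(2tQ)$ ordered pairs of distinct such sets have equal sums.

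There are at most $|U|^{2t}$ pairs. So one pair $S,S'$ works for all columns in a set $V'$ of size at least $|V|n^{-O(1)}/Q=q^{(1-\epsilon-\delta-o(1))n}$. Remove the common elements of $S$ and $S'$.

For $k$-element sets $Y\subseteq V'$, the vectors $\bigl(\sum_{y\in Y}f(uy)\bigr)_{u\in S\cup S'}$ take at most $(kQ)^{2t}$ values. By the choice of $k$, two distinct sets $Y,Y'$ have the same vector. Remove their common elements as well. Then

$$F=SY\cup S'Y',\qquad F'=SY'\cup S'Y$$

are subsets of $E$ with equal margins, and $|F|=|F'|\leq s$.

If $\delta<1/4$, use $\epsilon=1/4$ and $s=2$ instead, and count as Kővári, Sós and Turán (1954) do. The function $f$ is constant on a subset $E'\subseteq E$ whose density in $\Sigma^n$ is $\beta\geq q^{-(\delta+o(1))n}$. Both $\beta|U|$ and $\beta^2|V|$ tend to infinity. By convexity, the number of pairs of words of $E'$ in a common column is at least $|V|\binom{\beta|U|}{2}>\binom{|U|}{2}$. Hence $E'$ contains all four words of a swap. Its halves $F,F'$ have equal margins.

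In either case, take $\sigma,\tau$ from Proposition 5.3 and a set $P$ of $s-|F|$ words of length $n+1$. Let $T$ list each $x\notin F\cup F'\cup P$ as often as is needed to raise its number of occurrences in $\sigma$ to $f(x)$. Then $\sigma T$ and $\tau T$ are $f$-texts for the distinct members $\Sigma^*\setminus(F'\cup P)$ and $\Sigma^*\setminus(F\cup P)$ of $\mathcal C_s$. While reading $T$, the learner makes the same conjectures on both texts. So it cannot partially learn both languages. $\square$

If $f(x)$ depends only on $|x|$, its spread is zero. Thus $\mathcal C_2$ is not automatically learnable from $f$-text, however fast $f$ grows. The case $f=1$ covers one-one text, and therefore also the balanced texts of Hölzl et al. (2017), which include the one-one texts.

Combining the two bounds gives the main result.

**Theorem 5.4.** *Let $|\Sigma|=q\geq2$ and let $b:\mathbb N\to\{1,2,\ldots\}$ be recursive. The following are equivalent.*

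1. *$\liminf_n b(n)^{1/n}\geq q$.*
2. *There is a recursive universal $f$ with $f(x)\leq b(|x|)$ for all $x$.*
3. *There is a universal $f$ with $f(x)\leq b(|x|)$ for all $x$.*
4. *There is an $f$ with $f(x)\leq b(|x|)$ for all $x$ such that every automatic family over $\Sigma$ is automatically partially learnable from $f$-text.*

**Proof.** By Theorem 4.4, the first statement implies the others. If it fails, there is a $\delta\in(0,1)$ with $b(n)\leq q^{\delta n}$ for infinitely many $n$. Theorem 5.1 then applies to every $f$ bounded by $b$ and refutes the other three statements. $\square$

## 6. Conclusion

Linearly many repetitions, suitably chosen, give automatic learners the full power of recursive learners on automatic families, and no smaller exponent does. Large multiplicities alone are not enough: they must also differ widely among words of the same length. Table 1 compares these results with the earlier ones, where $m=\mathrm{ll}(x)$.

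| Multiplicity of $x$ | Automatic families with tell-tale condition | Reference |
|---|---|---|
| Infinite (fat) | All automatically learnable | Jain, Luo and Stephan (2012) |
| Thick, in particular at least $6^m$ | All automatically learnable | Hölzl et al. (2017) |
| $2^m$ (exponential) | All automatically learnable | Theorem 3.4 |
| A suitable recursive $f(x)\leq m+1$ | All automatically learnable | Theorem 4.4 |
| Any $f(x)=O(m^\delta)$ with $\delta<1$ | Some $\mathcal C_s$ not automatically learnable | Theorem 5.1 |
| Any finite function of the length | $\mathcal C_2$ not automatically learnable | Theorem 5.1 |

Table 1: Multiplicities and learning power

The function in Theorem 4.4 comes from an effective probabilistic construction. We do not know whether a simple function of polynomial growth, such as $\mathrm{ll}(x)+1$ itself, is universal.

## References

Ryan Alweiss, Shachar Lovett, Kewen Wu and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

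Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

Achim Blumensath and Erich Grädel. Automatic structures. *Logic in Computer Science* (LICS), pages 51–62, 2000.

John Case, Sanjay Jain, Samuel Seah and Frank Stephan. Automatic functions, linear time and learning. *Logical Methods in Computer Science*, 9(3), 2013.

Persi Diaconis. *Group Representations in Probability and Statistics.* Institute of Mathematical Statistics, 1988.

Persi Diaconis and Mehrdad Shahshahani. Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57:159–179, 1981.

Nicolas Flammarion, Chirag Pabbaraju, Hristo Papazov, Miltiadis Stouras and Ola Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

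W. Timothy Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17(3):363–387, 2008.

Frederick C. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 8(6):553–578, 1965.

Bernard R. Hodgson. On direct products of automaton decidable theories. *Theoretical Computer Science*, 19:331–335, 1982.

Rupert Hölzl, Sanjay Jain, Philipp Schlicht, Karen Seidel and Frank Stephan. Automatic learning from repetitive texts. *Algorithmic Learning Theory* (ALT), PMLR 76:129–150, 2017.

Sanjay Jain, Qinglong Luo and Frank Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78(6):1910–1927, 2012.

Mengchi Jia. *Automatic Learning from Specific Text.* Bachelor's dissertation, National University of Singapore, 2013.

Daniel Kane, Shachar Lovett and Sankeerth Rao. The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. *Foundations of Computer Science* (FOCS), 2017.

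Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity*, Springer LNCS 960:367–392, 1995.

Jon Kleinberg, Anay Mehrotra, Amin Saberi and Grigoris Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

Tamás Kővári, Vera T. Sós and Pál Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

Andrew M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47(1):124–133, 1988.

Leonard Pitt. Inductive inference, DFAs, and computational complexity. *Analogical and Inductive Inference*, Springer LNAI 397:18–44, 1989.

Bruce E. Sagan. *The Symmetric Group.* Springer, second edition, 2001.

Andrew Chi-Chih Yao. Some complexity questions related to distributive computing. *Symposium on Theory of Computing* (STOC), pages 209–213, 1979.
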